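\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\bone}{\boldsymbol{1}}
\newcommand{\round}[1]{[#1]_r}

\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\title{Short Proofs of Feasibility and Convergence for Distributed Asynchronous Mixed-Integer Linear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we give short, self-contained proofs of the rounding theorem and the convergence theorems of Fina, Petersen, and Hale for distributed asynchronous mixed-integer linear programming. We first verify directly that, under Slater's condition, every solution of their linear relaxation rounds to a feasible point. Next, we derive their dual and overall primal convergence bounds by expanding a single square. The argument uses only first-order optimality conditions and the non-expansiveness of projections. It covers their entire range of dual stepsizes, including a part that the original proof misses, and it makes their two unspecified constants explicit. Examples show that two further statements of theirs, on rounding the regularized saddle point, are false as printed, and we prove a replacement.
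\end{abstract}

\section{Introduction}

Task assignment and motion planning often lead to mixed-integer linear programs (MILPs) that a team of agents must solve without a common clock. Fina, Petersen, and Hale~\cite{fph} approach such problems by relaxing the MILP to a linear program (LP), regularizing its Lagrangian, running an asynchronous primal-dual iteration, and rounding. Their analysis opens with a feasibility guarantee for rounded LP solutions~\cite[Theorem~1]{fph}. It culminates in a bound on the distance from the primal iterates to the saddle point~\cite[Theorem~5]{fph}, which we take as the main theorem. We reprove both at full strength.

The original convergence proof, which also appears in~\cite{fh}, has three parts. Tseng's theorem on partially asynchronous gradient projection~\cite{tseng} controls the primal agents. A co-coercivity lemma of Koshal, Nedi\'c, and Shanbhag~\cite[Lemma~4.1]{kns} controls the minimizers of the Lagrangian. A long chain of estimates then splits both the linear and the quadratic term of the dual update, so that one piece can be cancelled against another.

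Our approach does without Tseng's theorem, co-coercivity, and the cancellation. Between dual updates, each primal agent simply iterates a contraction of its own block. In the dual update, monotonicity suffices for the linear term. The quadratic term need not be split at all: when the primal stepsize is at most $1/(2\alpha)$, where $\alpha$ is the primal regularization parameter, its trivial bound already fits within the constant of the theorem. This also closes a gap, because the cancellation in~\cite{fph} needs a stepsize condition different from the one assumed there.

The ingredients come from earlier work. Contraction arguments for asynchronous iterations are classical~\cite{bt}. Comparing an inexact primal iterate with the exact minimizer of the Lagrangian is the strategy of~\cite{kns,hne}, and we keep it, along with the use of Young's inequality and the final triangle inequality from~\cite{fph,fh}. For a related algorithm, Hendrickson and Hale~\cite[Theorem~3]{hh} allow a dual stepsize that is independent of the constraints, with a different rate and an additional error term involving the diameter of the domain. The rounding argument is due to Neumann, Stein, and Sudermann-Merx~\cite{nss}. What we add is the observation that monotonicity and a diameter bound give the estimates of~\cite{fph} with no loss.

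In summary, this paper does the following:
\begin{itemize}
\item It proves \cite[Theorem~1]{fph} from the definitions, with no auxiliary optimization problem (Theorem~\ref{thm:round}).
\item It proves \cite[Theorems~4 and~5]{fph} in a few lines, with explicit constants and a weaker hypothesis on the dual stepsize (Theorems~\ref{thm:dual} and~\ref{thm:main}).
\item It refutes \cite[Theorems~2 and~3]{fph} as printed (Example~\ref{ex:false}) and proves a substitute with a different error bound (Proposition~\ref{prop:repair}). The convergence proof is independent of this part.
\end{itemize}

Section~\ref{sec:milp} treats relaxation and rounding, and Section~\ref{sec:lag} sets up the saddle point problem. Section~\ref{sec:alg} contains the algorithm and the proof of the main theorem. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:end} closes the paper.

\medskip
\noindent\textbf{Notation and Terminology} The symbol $\|\cdot\|$ stands for the Euclidean norm and its induced matrix norm. Vector inequalities and the positive part $v_+$ are componentwise, and $\bone$ is the all-ones vector. By $\round{y}$ we mean any nearest integer vector to $y$, and for $z=(x,y)$ we put $\round{z}=(x,\round{y})$. Empty sums are zero. For a non-empty closed convex set $S$, the Euclidean projection $\Pi_S$ is non-expansive. A point $v\in S$ minimizes a differentiable convex function $f$ over $S$ if and only if $\nabla f(v)^T(v'-v)\ge0$ for all $v'\in S$, or equivalently $v=\Pi_S[v-\gamma\nabla f(v)]$ for any $\gamma>0$.

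\section{Relaxing and Rounding MILPs}\label{sec:milp}

The problems and assumptions below are those of~\cite{fph}.

\begin{problem}[MILP]\label{prob:milp}
Given a polyhedron $X\subset\mathbb{R}^n$ and data $a\in\mathbb{R}^n$, $d\in\mathbb{R}^m$, $E\in\mathbb{R}^{p\times n}$, $F\in\mathbb{Z}^{p\times m}$, $h\in\mathbb{R}^p$, and $y^\ell,y^u\in\mathbb{Z}^m$,
\[
\underset{(x,y)\in X\times\mathbb{Z}^m}{\textnormal{minimize}}\ \ a^Tx+d^Ty
\quad\textnormal{subject to}\quad Ex+Fy\le h,\quad y^\ell\le y\le y^u.
\]
\end{problem}

\begin{assumption}\label{as:box}
The set $X$ is a product of non-empty compact intervals.
\end{assumption}

Let $e_i^T$ and $f_i^T$ be the rows of $E$ and $F$, and put $\rho_i=\|f_i\|_1$. If $e_i=0$ and $f_i\ne0$, let $\omega_i$ be the greatest common divisor of the entries of $f_i$, and put $b_i=\omega_i\lfloor h_i/\omega_i\rfloor$. For all other rows put $\omega_i=0$ and $b_i=h_i$. Let $\xi_e\in[0,1)$ be the largest value of $(h_i-b_i)/\omega_i$ over rows with $\omega_i\neq0$, or zero if there are none.

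\begin{problem}[LP Relaxation]\label{prob:lp}
For a fixed $\xi\in[\xi_e,1)$, minimize $a^Tx+d^Ty$ over the set $M_\xi$ of points $(x,y)\in X\times\mathbb{R}^m$ with
\[
g_\xi(x,y):=\begin{pmatrix}
Ex+Fy-b-\xi\omega+\frac12\rho\\
y-y^u+(\frac12-\xi)\bone\\
y^\ell-y+(\frac12-\xi)\bone
\end{pmatrix}\le0.
\]
\end{problem}

\begin{definition}[Granularity~\cite{nss}]
Problem~\ref{prob:milp} is granular if $M_\xi\ne\emptyset$ for some $\xi\in[\xi_e,1)$.
\end{definition}

\begin{assumption}[Slater's Condition]\label{as:slater}
Some $\bar z=(\bar x,\bar y)\in X\times\mathbb{R}^m$ satisfies $g_{\xi_e}(\bar z)<0$.
\end{assumption}

Each entry of $g_\xi$ is non-increasing in $\xi$, so $g_\xi(\bar z)<0$ for every $\xi\in[\xi_e,1)$.

\begin{theorem}[Feasible Rounding; {\cite[Theorem~1]{fph}}]\label{thm:round}
Under Assumptions~\ref{as:box} and~\ref{as:slater}, Problem~\ref{prob:milp} is granular and Problem~\ref{prob:lp} has a solution. Every rounding of every point of $M_\xi$, and in particular of every such solution, is feasible for Problem~\ref{prob:milp}.
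\end{theorem}
\emph{Proof: } See Appendix~\ref{app:round}. \hfill$\blacksquare$

\section{Lagrangian Setup}\label{sec:lag}

\subsection{The Regularized Saddle Point}

Write $z=(x,y)$, $c=(a,d)$, $A=(E\ \ F)$, and $\nu=\xi\omega-\frac12\rho$. Let $Z$ be the box of points in $X\times\mathbb{R}^m$ that obey the bounds on $y$ in Problem~\ref{prob:lp}, so that $M_\xi=\{z\in Z: Az\le b+\nu\}$. Define
\[
r=\max_{z\in Z}\|z\|,\qquad
s=\min_{1\le i\le p}(b+\nu-A\bar z)_i>0,\qquad
R=c^T\bar z+\frac\alpha2\|\bar z\|^2+\|c\|r.
\]
For parameters $\alpha,\delta>0$ and a shift $\phi>-s$, the regularized Lagrangian is
\[
L(z,\lambda)=c^Tz+\frac\alpha2\|z\|^2+\lambda^Tg(z)-\frac\delta2\|\lambda\|^2,
\qquad g(z)=Az-b-\nu-\phi\bone.
\]
With $A_i$ denoting row $i$ of $A$, the shift chosen in~\cite{fph} is
\begin{equation}\label{eq:phi}
\phi=\max_{1\le i\le p}\|A_i\|\,\frac Rs\sqrt{\frac{\delta}{2\alpha}}.
\end{equation}
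(The row index is printed there as running to $m$; we let it run over all $p$ rows.) Our convergence results hold for every $\phi>-s$. The next lemma is the classical Slater bound on multipliers; compare~\cite[Lemma~1]{hne}. We need it only to know that the algorithm's projections do not exclude the saddle point.

\begin{lemma}\label{lem:saddle}
Under Assumptions~\ref{as:box} and~\ref{as:slater}, $L$ has a unique saddle point $(\hat z,\hat\lambda)$ on $Z\times\mathbb{R}^p_+$. It satisfies $\delta\hat\lambda=g(\hat z)_+$ and $\|\hat\lambda\|_1\le R/(s+\phi)$.
\end{lemma}
\emph{Proof: } See Appendix~\ref{app:saddle}. \hfill$\blacksquare$

\subsection{Feasibility and Suboptimality}

For the shift~\eqref{eq:phi}, Theorems~2 and~3 of~\cite{fph} assert that $\round{\hat z}$ is feasible for Problem~\ref{prob:milp} and that
\begin{equation}\label{eq:claimed}
|c^T\round{\hat z}-c^Tz^\circ|\le\frac{\|c\|}{2}\big(\sigma\|F\|_\infty+1\big)+\frac{\|d\|_1}{2}
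+\frac{\|c\|R}{s+\phi}\sqrt{\frac{\delta}{2\alpha}}+\frac\alpha2r,
\end{equation}
where $z^\circ$ solves Problem~\ref{prob:milp}, $\|F\|_\infty=\max_i\rho_i$, and $\sigma$ is a Hoffman constant of $Ex+Fy\le h$. Example~\ref{ex:false} refutes both assertions. One cause is that a positive $\phi$ loosens the constraints. A negative shift gives the following substitute, which is not used later.

\begin{proposition}[Rounding the Saddle Point]\label{prop:repair}
Suppose Assumptions~\ref{as:box} and~\ref{as:slater} hold. Let $s_0\in(0,s]$ be the least entry of $-g_\xi(\bar z)$, and let $\eta=\frac12\max\{1,\|F\|_\infty\}$. Take $\phi=-\varepsilon$, where $0<\varepsilon<s_0$ and $\delta R\le\varepsilon(s-\varepsilon)$. Then $\round{\hat z}$ is feasible for Problem~\ref{prob:milp}, and
\[
0\le c^T\round{\hat z}-c^Tz^\circ\le\frac{\eta+\varepsilon}{\eta+s_0}\,c^T(\bar z-z^\circ)+\frac\alpha2r^2+\frac{\|d\|_1}{2}.
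\]
\end{proposition}
\emph{Proof: } See Appendix~\ref{app:repair}. \hfill$\blacksquare$

\section{Distributed Algorithm}\label{sec:alg}

This section recalls the algorithm of~\cite[Section~IV-A]{fph} and proves the main theorem.

\subsection{Algorithm Definition}

Primal agent $i$ owns a block $z_{[i]}\in Z_i$, where $Z=\prod_iZ_i$, and it computes at the times in a set $K^i$. Dual agent $q$ owns a block $\lambda_{[q]}$ in
\[
\Lambda_q=\big\{\lambda_{[q]}\ge0:\|\lambda_{[q]}\|_1\le R/(s+\phi)\big\}.
\]
We write $\Omega=\prod_q\Lambda_q$. By Lemma~\ref{lem:saddle}, $\hat\lambda$ lies in $\Omega$, and hence it maximizes $L(\hat z,\cdot)$ over $\Omega$.

\begin{assumption}[Partial Asynchrony]\label{as:async}
For some integer $B\ge1$, each $K^i$ meets every set of $B$ consecutive times.
\end{assumption}

The dual agents update at times $t_1B<t_2B<\cdots$, where the $t_j$ are positive integers. Put $t_0=0$, $z_j=z(t_jB)$, and $\lambda_j=\lambda(t_jB)$, with $z_0\in Z$ and $\lambda_0\in\Omega$. As required in~\cite{fph}, all primal agents use the same dual values. For $t_{j-1}B\le k<t_jB$ they compute
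\begin{equation}\label{eq:primal}
z_{[i]}(k+1)=\begin{cases}
\Pi_{Z_i}\big[(1-\alpha\gamma)z_{[i]}(k)-\gamma(c+A^T\lambda_{j-1})_{[i]}\big],&k\in K^i,\\
z_{[i]}(k),&k\notin K^i.
\end{cases}
\end{equation}
The dual agents then receive the primal blocks they need, and their updates combine to give
\begin{equation}\label{eq:dual}
\lambda_j=\Pi_\Omega\big[(1-\beta\delta)\lambda_{j-1}+\beta g(z_j)\big].
\end{equation}
These are projected gradient descent and ascent steps for $L$, with stepsizes $\gamma$ and $\beta$.

\subsection{Convergence Analysis}

The bounds involve the constants
\[
q_p=1-\alpha\gamma,\qquad q_d=(1-\beta\delta)^2+\beta^2,\qquad
C=4r^2q_dq_p^2\|A\|^2+8r^2\beta^2q_p\|A\|^2.
\]
We begin with the point that the primal agents approach while the dual variable is fixed.

\begin{lemma}[Primal Behavior Between Dual Updates]\label{lem:primal}
Suppose Assumptions~\ref{as:box}--\ref{as:async} hold and $0<\gamma\le1/\alpha$. Fix $j\ge1$, let $w$ minimize $L(\cdot,\lambda_{j-1})$ over $Z$, and put $u=\lambda_{j-1}-\hat\lambda$. Then
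\begin{align}
\|z_j-w\|&\le2r\,q_p^{\,t_j-t_{j-1}},\label{eq:track}\\
u^TA(w-\hat z)&\le-\alpha\|w-\hat z\|^2.\label{eq:mono}
\end{align}
\end{lemma}
\emph{Proof: } The map that agent $i$ applies to its block in~\eqref{eq:primal} is $q_p$-Lipschitz and fixes $w_{[i]}$. By Assumption~\ref{as:async}, it is applied at least $t_j-t_{j-1}$ times. Summing the squared errors of the blocks and using $\|z_{j-1}-w\|\le2r$ gives~\eqref{eq:track}. For~\eqref{eq:mono}, add the optimality conditions
$(c+\alpha w+A^T\lambda_{j-1})^T(\hat z-w)\ge0$ and
$(c+\alpha\hat z+A^T\hat\lambda)^T(w-\hat z)\ge0$. \hfill$\blacksquare$

\begin{theorem}[Dual Convergence]\label{thm:dual}
Suppose Assumptions~\ref{as:box}--\ref{as:async} hold, $0<\gamma\le1/(2\alpha)$, and $0<\beta\le1/\delta$. Then, for all $j\ge0$,
\begin{equation}\label{eq:dualrate}
\|\lambda_j-\hat\lambda\|^2\le q_d^{\,j}\|\lambda_0-\hat\lambda\|^2+C\sum_{i=0}^{j-1}q_d^{\,i}.
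\end{equation}
\end{theorem}
\emph{Proof: } Fix $j\ge1$, take $u$ and $w$ from Lemma~\ref{lem:primal}, and put $\mu=1-\beta\delta\ge0$ and $G=2r\|A\|$. By~\eqref{eq:mono} and then~\eqref{eq:track},
\[
u^TA(z_j-\hat z)\le u^TA(z_j-w)\le Gq_p\|u\|.
\]
Also $\|A(z_j-\hat z)\|\le G$. Comparing~\eqref{eq:dual} with $\hat\lambda=\Pi_\Omega[\mu\hat\lambda+\beta g(\hat z)]$ therefore gives
\begin{align*}
\|\lambda_j-\hat\lambda\|^2&\le\|\mu u+\beta A(z_j-\hat z)\|^2\\
&\le\mu^2\|u\|^2+2(\beta\|u\|)(\mu Gq_p)+\beta^2G^2\\
&\le q_d\|u\|^2+G^2(\mu^2q_p^2+\beta^2),
\end{align*}
where the last step is $2xy\le x^2+y^2$. Since $\mu^2\le q_d$ and $1\le2q_p$, the final term is at most $G^2(q_dq_p^2+2\beta^2q_p)=C$. Induction on $j$ yields~\eqref{eq:dualrate}. \hfill$\blacksquare$

\begin{theorem}[Main Theorem: Overall Primal Convergence]\label{thm:main}
Under the hypotheses of Theorem~\ref{thm:dual}, for all $j\ge1$,
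\begin{equation}\label{eq:main}
\|z_j-\hat z\|\le2r\,q_p^{\,t_j-t_{j-1}}+\frac{\|A\|}{\alpha}
\left(q_d^{\,j-1}\|\lambda_0-\hat\lambda\|^2+C\sum_{i=0}^{j-2}q_d^{\,i}\right)^{1/2}.
\end{equation}
\end{theorem}
\emph{Proof: } By~\eqref{eq:mono} and the Cauchy--Schwarz inequality, $\|w-\hat z\|\le\|A\|\|u\|/\alpha$. Add this to~\eqref{eq:track} and bound $\|u\|$ by~\eqref{eq:dualrate}. \hfill$\blacksquare$

\begin{remark}[Recovering the Original Statements]
Theorems~4 and~5 of~\cite{fph} assume
\begin{equation}\label{eq:range}
0<\beta<\min\left\{\frac{2\alpha}{\|A\|+2\alpha\delta},\ \frac{2\delta}{1+\delta^2}\right\}.
\end{equation}
They assert \eqref{eq:dualrate} and~\eqref{eq:main}, with one more term in each sum, for $q_p=1-\theta\gamma$ and $\gamma\in(0,\gamma_1)$. Here $\theta$ and $\gamma_1$ are positive constants whose existence is asserted but whose values are not given. The first bound in~\eqref{eq:range} implies $\beta<1/\delta$, and the second is equivalent to $q_d<1$. Thus both theorems hold on all of~\eqref{eq:range} with
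\[
\theta=\alpha,\qquad\gamma_1=\frac1{2\alpha}.
\]
These values depend on nothing but $\alpha$. As in~\cite{fph}, the bounds describe convergence to a neighborhood of the saddle point.
\end{remark}

\subsection{Larger Primal Stepsizes}

The proof in~\cite[Appendix~E]{fph} discards a term with coefficient $\beta^2-2\alpha\beta(1-\beta\delta)/\|A\|^2$. This coefficient is non-positive exactly when
\begin{equation}\label{eq:squared}
\beta\le\frac{2\alpha}{\|A\|^2+2\alpha\delta},
\end{equation}
which need not follow from~\eqref{eq:range} when $\|A\|>1$. The proof above does not use~\eqref{eq:squared}. When that condition does hold, the cancellation can also be done briefly, and it covers every $q_p\in[0,1)$.

\begin{proposition}\label{prop:large}
Suppose Assumptions~\ref{as:box}--\ref{as:async} hold, $0<\gamma\le1/\alpha$, and $\beta>0$ satisfies~\eqref{eq:squared}. Then, for all $j\ge1$,
\begin{equation}\label{eq:sharp}
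\|\lambda_j-\hat\lambda\|\le(1-\beta\delta)\|\lambda_{j-1}-\hat\lambda\|+2r\beta\|A\|\,q_p^{\,t_j-t_{j-1}},
\end{equation}
and \eqref{eq:dualrate} and~\eqref{eq:main} hold.
\end{proposition}
\emph{Proof: } See Appendix~\ref{app:large}. \hfill$\blacksquare$

\section{Numerical Examples}\label{sec:ex}

The following examples can be checked by hand. The first explains why Proposition~\ref{prop:repair} differs from the statements it replaces.

\begin{example}[Failure of {\cite[Theorems~2 and~3]{fph}}]\label{ex:false}
\normalfont
Minimize $-4x$ subject to $10x\le5$, with $x\in[0,4]$ and $y\in\{-3,\dots,3\}$. Here $n=m=p=1$, $F=0$, and $\xi_e=0$, and $\bar z=0$ is a Slater point. Take $\xi=\delta=\frac12$ and $\alpha=1$. Then $Z=[0,4]\times[-3,3]$, $r=s=5$, and $R=20$, and~\eqref{eq:phi} gives $\phi=20$. Thus $g(z)=10x-25$, and the saddle point is
\[
\hat x=\frac{168}{67},\qquad\hat y=0,\qquad\hat\lambda=\frac{10}{67}.
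\]
The point $\round{\hat z}=\hat z$ violates $10x\le5$. Moreover, the left side of~\eqref{eq:claimed} is $4(\hat x-\frac12)>8$, while the right side is $2+0+1.6+2.5=6.1$.

Changing the sign of $\phi$ does not rescue~\eqref{eq:claimed}. Replace the cost by $-2x$ and the constraint by $10x\le50$, and let $\delta\to0$. For either sign, eventually $\hat\lambda=0$ and $\hat x=2$, whereas the optimum has $x=4$. The left side of~\eqref{eq:claimed} is then $4$, and the right side tends to $3.5$.
\end{example}

The second example shows that~\eqref{eq:squared} cannot be replaced by~\eqref{eq:range} in Proposition~\ref{prop:large}.

\begin{example}[A Two-Cycle]
\normalfont
In the first instance above, take $B=1$, $t_j=j$, $\gamma\in[0.9,1)$, and $\beta=0.1$, which satisfies~\eqref{eq:range}. The iteration is
\[
x_j=\Pi_{[0,4]}\big[(1-\gamma)x_{j-1}+\gamma(4-10\lambda_{j-1})\big],\qquad
\lambda_j=\Pi_{[0,\,0.8]}\big[0.95\lambda_{j-1}+x_j-2.5\big].
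\]
Starting from zero, $(x_j,\lambda_j)$ alternates between $(0,0)$ and $(4\gamma,0.8)$, so $\|z_j-\hat z\|>2.5$ for all even $j$. The right side of~\eqref{eq:main} converges to $10q_p+10\sqrt{C/(1-q_d)}$ as $j\to\infty$, and this limit tends to zero as $\gamma\to1$. Hence, with $\theta=\alpha$, one must take $\gamma_1<1/\alpha$ to cover all of~\eqref{eq:range}.
\end{example}

\section{Conclusion}\label{sec:end}

The convergence bounds of Fina, Petersen, and Hale follow from a blockwise contraction, one monotonicity inequality, and the expansion of one square, and their rounding theorem follows from the definitions. Their guarantees for the rounded saddle point need a shift of the opposite sign and a different error bound. Our contraction argument relies on the primal blocks being decoupled once the dual variable is fixed, so coupled objectives would call for a further argument.

\appendix

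\subsection{Proof of Theorem~\ref{thm:round}}\label{app:round}

The compact set $M_\xi$ contains $\bar z$. This gives both granularity and the existence of a solution. Now let $(x,y)\in M_\xi$ and $\tilde y=\round{y}$. Since $\|\tilde y-y\|_\infty\le\frac12$,
\[
y^\ell-\xi\bone\le\tilde y\le y^u+\xi\bone,\qquad e_i^Tx+f_i^T\tilde y\le b_i+\xi\omega_i\quad(1\le i\le p).
\]
As $\xi<1$, integrality gives $y^\ell\le\tilde y\le y^u$. If $\omega_i=0$, the inequality for row $i$ is the required one. Otherwise $e_i=0$, and both $f_i^T\tilde y$ and $b_i$ are multiples of $\omega_i$, so $f_i^T\tilde y\le b_i\le h_i$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:saddle}}\label{app:saddle}

The maximum of $L(z,\cdot)$ over $\mathbb{R}^p_+$ is attained at $g(z)_+/\delta$, with value
\[
\psi(z)=c^Tz+\frac\alpha2\|z\|^2+\frac1{2\delta}\|g(z)_+\|^2.
\]
Let $\hat z$ minimize $\psi$ over $Z$, and put $\hat\lambda=g(\hat z)_+/\delta$. Since $\nabla\psi(\hat z)=\nabla_zL(\hat z,\hat\lambda)$, the point $\hat z$ also minimizes $L(\cdot,\hat\lambda)$ over $Z$. Thus $(\hat z,\hat\lambda)$ is a saddle point, and it is unique by strict convexity and concavity. The bound on $\hat\lambda$ follows from
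\[
-\|c\|r\le L(\hat z,0)\le L(\bar z,\hat\lambda)\le c^T\bar z+\frac\alpha2\|\bar z\|^2-(s+\phi)\|\hat\lambda\|_1.
\]
\hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:repair}}\label{app:repair}

Lemma~\ref{lem:saddle} gives
\[
A\hat z-b-\nu+\varepsilon\bone=g(\hat z)\le\delta\hat\lambda\le\frac{\delta R}{s-\varepsilon}\bone\le\varepsilon\bone.
\]
Hence $\hat z\in M_\xi$, and $\round{\hat z}$ is feasible by Theorem~\ref{thm:round}. This also proves the lower bound on its cost.

For the upper bound we move toward the Slater point, as in~\cite{robinson}. Divisibility gives $Az^\circ\le b$, and so $g_\xi(z^\circ)\le\eta\bone$. Put $\tau=(\eta+\varepsilon)/(\eta+s_0)\in(0,1)$ and $z=(1-\tau)z^\circ+\tau\bar z$. Then $g_\xi(z)\le-\varepsilon\bone$, so $z\in Z$ and $g(z)\le0$. Consequently,
\[
c^T\hat z\le L(\hat z,0)\le L(z,\hat\lambda)\le c^Tz^\circ+\tau c^T(\bar z-z^\circ)+\frac\alpha2r^2.
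\]
Rounding changes the cost by at most $\|d\|_1/2$. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:large}}\label{app:large}

Take $u$, $w$, $\mu$, and $G$ as in the proof of Theorem~\ref{thm:dual}. Condition~\eqref{eq:squared} says that $\beta\|A\|^2\le2\alpha\mu$. In particular $\mu\ge0$, and~\eqref{eq:mono} gives
\[
\|\mu u+\beta A(w-\hat z)\|^2\le\mu^2\|u\|^2-\beta\big(2\alpha\mu-\beta\|A\|^2\big)\|w-\hat z\|^2\le\mu^2\|u\|^2.
\]
Therefore
\[
\|\lambda_j-\hat\lambda\|\le\|\mu u+\beta A(z_j-\hat z)\|\le\mu\|u\|+\beta\|A\|\|z_j-w\|,
\]
and~\eqref{eq:track} yields~\eqref{eq:sharp}. By the Cauchy--Schwarz inequality,
\[
\|\lambda_j-\hat\lambda\|^2\le(\mu\|u\|+\beta Gq_p)^2\le q_d\big(\|u\|^2+G^2q_p^2\big)\le q_d\|u\|^2+C.
\]
The bounds \eqref{eq:dualrate} and~\eqref{eq:main} follow from this recursion as before. \hfill$\blacksquare$

\end{document}
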